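\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}

\title{Universal estimation of random fields\\ when the design depends on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform estimation of a random regression function when the design, the noise and the function may depend on one another arbitrarily, and no instrumental variables are observed. Only the marginal law of the noise is restricted. For every distribution of the design, the minimax error is determined up to absolute constants, in terms of how well the values of a function on the design can be predicted from a small amount of information. For stationary ergodic designs, one estimator, which knows nothing about the design law, is asymptotically minimax up to an absolute constant. In particular, it is consistent whenever any estimator is. As an application, we consider Gaussian designs with Hurst index $H$ and correlation time $N$. The optimal rate for $\beta$-H\"older fields is then $N^{-\beta H/(2\beta H+1)}$, even if the errors are known to be i.i.d.\ standard normal.
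\end{abstract}

\sect{1. Introduction}

Consider observations $(X_i,Y_i)$ connected by the relation
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here $f$ is an unobserved continuous random field on $\R^k$, to be recovered uniformly on a compact set $\Theta$. The vector $X=(X_1,\ldots,X_n)$ is the design, and $\xi=(\xi_1,\ldots,\xi_n)$ is the noise. We restrict the marginal law of $\xi$. For instance, the errors may be i.i.d.\ and centered with finite variance. Nothing is assumed about the dependence between $X$, $\xi$ and $f$. A design point may depend on past, present and future errors.

Linke, Borisov and Ruzankin (2023), continuing Borisov et al.\ (2021), showed that dependence \emph{among the design points} is no obstacle to estimation. Their kernel estimator is uniformly consistent as soon as the design fills $\Theta$ densely. One independence assumption remains in their theory: the noise is independent of the design and the field. It cannot simply be deleted. If the $X_i$ are i.i.d.\ uniform on $[0,1]$, then the functions $f(t)=\pm(t-1/2)$ with the i.i.d.\ errors $\xi_i=\mp(X_i-1/2)$ produce the same data. So we ask which property of the design replaces dense filling when this last assumption is removed, and what accuracy is then possible.

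Earlier work on designs that depend on the noise falls into three groups. In the first, $X_i$ depends only on past errors, so that $\xi_i$ is still conditionally centered; see Delattre and Ga\"iffas (2011) for results that need no ergodicity. In the second, an instrumental variable is observed (Newey and Powell, 2003; Hall and Horowitz, 2005). In the third, persistence of the regressor is used instead of an instrument. We mention Robinson (1994) and Avarucci and Marinucci (2007) for linear and polynomial regression with long memory, and Wang and Phillips (2009) for kernel estimation with an integrated regressor. The results of the third group concern particular families of designs, and either a parametric $f$ or a specified mechanism of dependence.

Unrestricted dependence has been studied in ergodic theory and information theory. Furstenberg (1967) proved that a zero-entropy sequence is independent of every i.i.d.\ sequence jointly stationary with it. McGoff and Nobel (2020) used such ideas to fit zero-entropy dynamical models. Russo and Zou (2020) bounded selection bias by mutual information. These works suggest that small entropy of the design is sufficient for estimation. We will see that it is not necessary.

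In this paper, we solve the problem for every design law. The minimax error is, up to absolute constants, the size of the largest admissible function $h$ for which the vector $(h(X_1),\ldots,h(X_n))$ is no more compressible than white noise. For stationary ergodic designs, this gives a necessary and sufficient condition for consistency, and a single estimator is consistent whenever the condition holds. We evaluate the answer for designs with a hidden deterministic component, for renewal and Markov designs, and for slowly moving Gaussian designs. The sources of the tools are indicated where they are used.

Section 2 introduces the estimators and states the finite-sample results. Section 3 treats stationary designs, and Section 4 gives exact rates for slowly moving ones. Section 5 is a summary. All proofs are in Section 6.

\sect{2. Main assumptions and results}

We write $|a|$ and $\ip{a}{v}$ for the Euclidean norm and inner product, $\|h\|=\sup_\Theta|h|$, and $h(X)=(h(X_1),\ldots,h(X_n))$. The paths of $f$ belong to a known class $\F\subset C(\R^k)$. This class is convex, symmetric, compact under locally uniform convergence, and consists of functions bounded by 1.

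The basic example is the H\"older ball $\F_\beta$, $\beta>0$. Its elements have all derivatives of orders $0,\ldots,\ell$ bounded by 1, where $\ell=\lceil\beta\rceil-1$, and those of order $\ell$ are H\"older continuous with exponent $\beta-\ell$ and constant~1. With this class we always take $\Theta=[0,1]^k$.

Put $\phi(x)=1+x+x^2$. The only condition on the noise is the following.

\medskip
$({\bf N})$ {\it For every $a\in\R^n$, $\ \E\prod_{i=1}^n\phi(a_i\xi_i)\le e^{|a|^2}$.}

\begin{rem}\label{remN}
By successive conditioning, (N) holds for martingale differences with conditional variances at most 1. It also holds for every sub-Gaussian vector with $\E e^{\ip{a}{\xi}}\le e^{|a|^2/16}$ for all $a$ (see Lemma 1). Other bounds on $f$ and on the noise level are reduced to these by dividing the responses by a constant. In comparison with Linke et al.\ (2023), we need two moments rather than $p>k$, but for martingale differences we bound them conditionally.
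\end{rem}

A \emph{model} is a joint law of $(X,f,\xi)$ such that $f\in\F$ and (N) holds. Let $\M(\mu)$ be the set of all models in which $X$ has law $\mu$. For lower bounds we use the much smaller set $\M_0(\mu)\subset\M(\mu)$ of models with one of two properties:
\begin{itemize}
\item the errors $\xi_i$ are i.i.d.\ $N(0,1/9)$;
\item the noise is exogenous: $\E(e^{\ip{a}{\xi}}\mid X,f)\le e^{|a|^2/18}$ a.s.\ for every $a$.
\end{itemize}

Let $\pi$ be a symmetric probability measure on $\R^n$. For $v\in\R^n$, put
$$
T_\pi(v)=\int e^{-|a|^2}\prod_{i=1}^n\phi(a_iv_i)\,\pi(da),\qquad
S_\pi(v)=\int e^{\ip{a}{v}-2|a|^2}\,\pi(da).
$$
Both functions are finite and continuous. Our estimator is any Borel minimizer
\begin{equation}\label{est}
f^*_\pi\in\arg\min_{g\in\F}T_\pi\big(Y-g(X)\big).
\end{equation}
A fixed vector $a$ is a valid instrument whatever the design is, and $T_\pi$ is large when the residuals are correlated with vectors to which $\pi$ gives appreciable mass. The construction combines the method of mixtures (Robbins, 1970) with a variant of the influence function of Catoni (2012). Introduce the observable characteristic
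$$
\rho_\pi(X)=\max\{\|h\|:\ h\in\F,\ S_\pi(h(X))\le e\}.
$$

{\bf Theorem 1}. {\it In every model,
$$
\|f^*_\pi-f\|\le 2\zeta\,\rho_\pi(X),
$$
where $\zeta$ is a function of $\xi$ alone and $\PP(\zeta>y)\le e^{-y}$ for $y\ge1$.}

\medskip
Thus we have a confidence band that is valid with no assumption on the design. To describe the best possible accuracy, define for a bounded random vector $V$
$$
\kappa(V)=\sup_W\frac{\E\,|\E(V\mid W)|^2}{I(W;V)}.
$$
The supremum is over finite-valued random variables $W$ defined jointly with $V$, $I$ is the mutual information in natural units, and $0/0=0$. So $\kappa(V)$ is the largest sum of squares that a message about $V$ can explain, per unit of information. For a standard Gaussian vector the same supremum equals 2. For $0<\alpha<1$, put
$$
\Omega_\alpha(\mu)=\sup\big\{r:\ \kappa(h(X))\le 8\ \mbox{ and }\ \PP(\|h\|\ge r)\ge\alpha\ \mbox{ for some }h\big\},
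$$
where $X$ has law $\mu$ and $h$ is a random element of $\F$ defined jointly with $X$.

Our first main result holds for every design law.

\medskip
{\bf Theorem 2}. {\it There is an absolute constant $c_0>0$ such that, for all $n$, $k$, $\Theta$, $\F$, $\mu$ and $\alpha$, the following assertions hold.

{\rm(a)} If $r>\Omega_\alpha(\mu)$, then for some finitely supported $\pi$,
$$
\sup_{\M(\mu)}\PP\big(\|f^*_\pi-f\|\ge4r\big)\le2\alpha .
$$

{\rm(b)} If $r<\Omega_\alpha(\mu)$, then for every estimator $\hat f$,
$$
\sup_{\M_0(\mu)}\PP\big(\|\hat f-f\|\ge c_0r\big)\ge\alpha/2 .
$$
With $\M(\mu)$ in place of $\M_0(\mu)$, one can replace $c_0$ by $1/2$.}

\medskip
The two bounds match up to absolute constants in the error and in its probability. The quantity $\Omega_\alpha$ plays the part that the modulus of continuity of Donoho (1994) plays for fixed designs. The theorem also shows that the generality of (N) is free: whatever accuracy is attainable over $\M_0(\mu)$ is attainable over $\M(\mu)$, up to constants.

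\begin{rem}\label{remmix}
The measure $\pi$ in (a) depends on $\mu$. Suppose that $\alpha\le1/2$ and that $\pi_j$ is the measure constructed for $(\mu_j,r_j)$, $j\ge1$. Then the single measure $\sum_j2^{-j}\pi_j$ satisfies (a) for every $\mu_j$, with $4(j+1)r_j$ in place of $4r$. So one estimator has the optimal rate along each of any countably many sequences of design laws.
\end{rem}

We now fix a measure that does not depend on $\mu$. For $n\ge3$, let $\pi_n^\circ=(\pi_n'+\pi_n'')/2$, where the two parts are as follows.
\begin{itemize}
\item The measure $\pi'_n$ is uniform on the $n(n+1)$ vectors $\pm(\log n/|I|)^{1/2}\,{\bf 1}_I$, where $I$ is an interval of integers in $\{1,\ldots,n\}$ and $|I|$ is its cardinality.
\item Enumerate, once and for all, the quadruples $(m,o,b,q)$ with integers $0\le o<m$, $b\in{\mathbb Q}^m$ and $q\in{\mathbb Q}\cap(0,1)$. To draw from $\pi_n''$, choose the $j$-th quadruple with probability $2^{-j}$. Cut $\{o+1,\ldots,n\}$ into consecutive blocks of length $m$. Write $b$ into each complete block independently with probability $q$, and put zeros elsewhere. Multiply the whole vector by a random sign.
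\end{itemize}
We call $f_n^*=f^*_{\pi_n^\circ}$ the \emph{universal estimator}.

Its error has a simple geometric bound. For an integer $1/\eps$, divide $[0,1]^k$ into closed cubes of side $\eps$. Let $m_n(\eps)$ be the largest $m$ such that every cube contains $m$ \emph{consecutive} design points $X_{i+1},\ldots,X_{i+m}$.

\medskip
{\bf Corollary 1}. {\it For $\F=\F_\beta$ and every design,
$$
\rho_{\pi_n^\circ}(X)\le C(\beta,k)\,\eps^\beta+12\sqrt{\log n/m_n(\eps)} .
$$}

So it is enough that the design stays long in every small cube, rather than visits it often. The part $\pi_n'$, which gives this bound, controls residual sums over intervals as in Davies and Kovac (2001), but the intervals are taken in time and not in space.

\sect{3. Application to stationary designs}

Let $\{X_i;\,i\ge1\}$ be stationary and ergodic, and let $\mu_n$ be the law of its first $n$ terms. For a nonrandom $h\in\F$, put
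$$
\kappa_\infty(h)=\sup_n\kappa\big(h(X_1),\ldots,h(X_n)\big),\qquad
\Omega=\max\{\|h\|:\ h\in\F,\ \kappa_\infty(h)\le8\}.
$$
We call a sequence of estimators \emph{consistent} over $\M$ (or $\M_0$) if $\|\hat f_n-f\|\to0$ in probability uniformly over $\M(\mu_n)$ (or $\M_0(\mu_n)$). Here is our second main result.

\medskip
{\bf Theorem 3}. {\it For every stationary ergodic design and every $\eta>0$,
$$
\sup_{\M(\mu_n)}\PP\big(\|f_n^*-f\|>2\Omega+\eta\big)\to0 .
$$
Conversely, for every $n$ and every estimator $\hat f$, some model in $\M_0(\mu_n)$ with nonrandom $f$ satisfies $\PP(\|\hat f-f\|\ge c_0\Omega)\ge1/2$. Consequently, the following are equivalent:

{\rm(i)} some sequence of estimators, possibly depending on the design law, is consistent over $\M_0$;

{\rm(ii)} the universal estimator is consistent over $\M$;

{\rm(iii)} $\kappa_\infty(h)=\infty$ for every $h\in\F$ with $\|h\|>0$.}

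\medskip
Condition (iii) is the substitute for dense filling. We examine it in three situations. Say that a stationary sequence $\{Z_i\}$ has zero entropy if $\{{\bf1}_A(Z_i)\}$ has zero entropy rate for every measurable set $A$.

\medskip
{\bf Corollary 2}. {\it Let $\{Z_i\}$ have zero entropy and be jointly stationary with the design. Suppose that $\E(h(X_1)\mid Z_1)$ is not a.s.\ zero for any $h\in\F$ with $\|h\|>0$. Then $f_n^*$ is consistent over $\M$. In particular, this holds if the design itself has zero entropy and $\Theta$ lies in the support of $X_1$.}

\medskip
The assumption is the completeness condition of instrumental variable theory. Here, however, the instrument is not observed, and the estimator is not told that it exists.

\medskip
{\it Example}. Let $X_i=Z_i+\eta_i$ with $Z_i=\sin(\lambda i+U)$. Here $\lambda/\pi$ is an unknown irrational number, $U$ is uniform on $[0,2\pi]$, and the $\eta_i$ are i.i.d.\ standard normal and independent of $U$. The function $z\mapsto\E h(z+\eta_1)$ is analytic, and it vanishes on $[-1,1]$ only if $h=0$. Hence $f_n^*$ is consistent. This includes the case $\xi_i=\eta_i$, in which local averaging estimates $f(t)+\E(\eta_1\mid X_1=t)$ instead of $f(t)$.\hfill$\Box$

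\medskip
Next, consider a sensor that is moved at random times. Its successive positions are i.i.d.\ uniform on $[0,1]^k$. The times of the moves form an independent stationary renewal process, whose holding time $\tau\in\{1,2,\ldots\}$ has finite mean. Let $X_i$ be the position at time $i$.

\medskip
{\bf Corollary 3}. {\it For this design and $\F=\F_\beta$, assertions {\rm(i)--(iii)} hold if and only if $\E e^{\theta\tau}=\infty$ for every $\theta>0$.}

\medskip
For aperiodic $\tau$ this design is absolutely regular, so it has no zero-entropy component at all. Consistency is due to rare long stays.

\medskip
{\bf Corollary 4}. {\it Let the design be a stationary ergodic Markov chain with marginal law $\nu$, whose transition operator $P$ is self-adjoint and nonnegative definite in $L^2(\nu)$. Then
$$
\Omega=\max\big\{\|h\|:\ h\in\F,\ \ \|e^{th/2}Pe^{th/2}\|_{L^2(\nu)\to L^2(\nu)}\le e^{2t^2}\ \mbox{ for all }t\in\R\big\}.
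$$}

\sect{4. Rates of convergence for slowly moving designs}

We now consider a triangular array in which consecutive design points become close. Fix $0<H<1$ and $0<c_1<c_2$, and let $N\ge1$ be an integer.

\medskip
$({\bf G})$ {\it The $k$ coordinates of $\{X_i\}$ are independent copies of a centered stationary Gaussian sequence $\{x_i\}$ with unit variance. Its covariance is $R(l)=\frac1{2\pi}\int_{-\pi}^{\pi}s(\lambda)\cos l\lambda\,d\lambda$, where $s$ is even and
$$
c_1N(1+N|\lambda|)^{-1-2H}\le s(\lambda)\le c_2N(1+N|\lambda|)^{-1-2H}.
$$}

On time scales below $N$, such a design moves like fractional Brownian motion with Hurst index $H$. An example with $H=1/2$ is the normalized autoregression with coefficient $1-1/N$, that is, the mildly integrated sequence of Phillips and Magdalinos (2007). Put
$$
\eps_N=N^{-1/(2\beta+1/H)},\qquad\mbox{so that}\qquad \eps_N^\beta=N^{-\beta H/(2\beta H+1)} .
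$$

{\bf Theorem 4}. {\it Let $\F=\F_\beta$, and let the design law $\mu$ satisfy {\rm(G)}.

{\rm(a)} Let $N=\lfloor n^\gamma\rfloor$, where
\begin{equation}\label{gamma}
0<\gamma<\frac{2\beta+1/H}{2\beta+\max(k,1/H)} .
\end{equation}
Then, for $y\ge1$,
$$
\sup_{\M(\mu)}\PP\big(\|f_n^*-f\|>Cy\,\eps_N^\beta\big)\le e^{-y}+o(1).
$$

{\rm(b)} For all $n$ and $N$, there are a nonrandom $h\in\F_\beta$ with $\|h\|\ge c\,\eps_N^\beta$ and two models in $\M(\mu)$, with $f=h$ and $f=-h$, that give the same law of $(X,Y)$. In both models the errors are i.i.d.\ standard normal. Hence every estimator has error at least $c\,\eps_N^\beta$ with probability at least $1/2$ in one of them.

The positive constants $c$ and $C$ depend only on $\beta,k,H,c_1,c_2$, and $C$ also on $\gamma$.}

\begin{rem}
For $kH\le1$, condition (\ref{gamma}) means just $0<\gamma<1$. For $kH>1$, it means that $\eps_N^\beta$ exceeds the classical rate $n^{-\beta/(2\beta+k)}$ by a power of $n$. In comparison with that rate, the sample size is replaced by the correlation time, and the dimension $k$ by $1/H$. There is no logarithmic factor, although the loss is uniform. Additional observations do not improve the rate; only a slower design does. The estimator uses neither $H$ nor $N$.
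\end{rem}

\sect{5. Conclusion}

We have removed the independence between the design and the noise from universal nonparametric regression. Dense filling is then no longer sufficient. What matters is whether nonzero functions of the design are more compressible than white noise. This property determines the minimax error for every design law, and one estimator is asymptotically optimal, up to an absolute constant, for all stationary ergodic designs.

The results have the following limits. The estimator uses the class $\F$ and a bound on the noise level, and we make no claim about its computational cost. In the general lower bounds, one of the two indistinguishable models has i.i.d.\ Gaussian errors, while the other has exogenous errors that need not be independent. Lower bounds with i.i.d.\ Gaussian errors in both models are proved only for the designs of Section 4.

\sect{6. Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

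\medskip
{\bf Lemma 1}. {\it For all real $x,z$ and $y=x+z$,
$$
\phi(x)\phi(z)\ge e^{y-y^2/2},\qquad \phi(x)\le e^x\cosh3x .
$$}

{\it Proof.} With $p=xz$ we have $\phi(x)\phi(z)=1+y+y^2-p+py+p^2$. Since $p\le y^2/4$ and $py+p^2\ge-y^2/4$, this is at least $1+y+y^2/2$. The last expression is at least $e^y$ for $y\le0$, and at least $1+y\ge e^{y-y^2/2}$ for $y\ge0$. Next, since $(j-1)^2\le2^j$,
$$
e^{-x}\phi(x)=1+\sum_{j\ge2}(j-1)^2\frac{(-x)^j}{j!}\le e^{2|x|}-2|x|\le2\cosh2x-1\le\cosh3x .\qquad\Box
$$

By the second inequality, $\prod_i\phi(a_i\xi_i)$ is at most the average of $\exp\sum_i(1\pm3)a_i\xi_i$ over all choices of signs. This proves the claim about sub-Gaussian vectors in Remark \ref{remN}.

\medskip
{\it Proof of Theorem 1.} Put $v=Y-f_\pi^*(X)$ and $h=(f_\pi^*-f)/2$. Then $h\in\F$ and $\xi-v=2h(X)$. By symmetry of $\pi$ and by (\ref{est}), $T_\pi(-v)=T_\pi(v)\le T_\pi(\xi)$. The Cauchy--Schwarz inequality, Lemma 1 and the bound $|h|\le1$ give
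\begin{equation}\label{basic}
T_\pi(\xi)\ge\int e^{-|a|^2}\prod_i\big[\phi(a_i\xi_i)\phi(-a_iv_i)\big]^{1/2}\pi(da)\ge S_\pi(h(X)).
\end{equation}
By Jensen's inequality,
\begin{equation}\label{scale}
S_\pi(w/K)\le S_\pi(w)^{1/K}\qquad(w\in\R^n,\ K\ge1).
\end{equation}
So for $\zeta=\max\{1,\log T_\pi(\xi)\}$ we have $S_\pi(h(X)/\zeta)\le e$, and hence $\|h\|\le\zeta\rho_\pi(X)$. Condition (N) gives $\E T_\pi(\xi)\le1$, and Markov's inequality completes the proof.\hfill$\Box$

\medskip
The next lemma is a form of the duality of Bobkov and G\"otze (1999).

\medskip
{\bf Lemma 2}. {\it A bounded random vector $V$ has $\kappa(V)\le8$ if and only if
\begin{equation}\label{sg}
\E e^{\ip{a}{V}}\le e^{2|a|^2}\quad\mbox{for all }a.
\end{equation}}

{\it Proof.} Let $P$ be the law of $V$, and let $K(Q)$ be the relative entropy of $Q$ with respect to $P$. We use the Gibbs inequality
$$
\ip{a}{\E_QV}-K(Q)\le\log\E e^{\ip aV},
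$$
in which equality holds when $dQ/dP$ is proportional to $e^{\ip aV}$. Under (\ref{sg}), the choice $a=\E_QV/4$ gives $|\E_QV|^2\le8K(Q)$. Applying this to the conditional laws of $V$ given $W$ and averaging, we get $\kappa(V)\le8$.

Conversely, let $\kappa(V)\le8$, and let $q=dQ/dP$ be bounded. For small $\delta>0$, take $W\in\{0,1\}$ with $\PP(W=1\mid V)=\delta q(V)$. Then $\E|\E(V\mid W)|^2\ge\delta|\E_QV|^2$ and $I(W;V)=\delta K(Q)+O(\delta^2)$. Hence $|\E_QV|^2\le8K(Q)$. The case of equality in the Gibbs inequality now gives $\log\E e^{\ip aV}\le\sup_{z\ge0}(|a|z-z^2/8)=2|a|^2$.\hfill$\Box$

\medskip
For the lower bounds we use the convex-order form of Talagrand's comparison theorem (van Handel, 2025; see also Song, 2026). It states that there is an absolute constant $C_0\ge1$ such that, if $V$ satisfies (\ref{sg}) and $G$ is a standard Gaussian vector of the same dimension, then
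\begin{equation}\label{cx}
\E\psi(V/C_0)\le\E\psi(G)\quad\mbox{for every convex function }\psi .
\end{equation}
The idea of the following lemma comes from the solution of Talagrand's convexity problem by Hua, Song and Tudose (2026). We include a proof.

\medskip
{\bf Lemma 3}. {\it Let a bounded vector $V$ satisfy $(\ref{sg})$, and let $V'=V/(2C_0)$. Then $V$ can be coupled with a standard Gaussian vector $G$ so that
$$
\E\big(e^{\ip{a}{G-V'}}\mid V\big)\le e^{|a|^2/2}\quad\mbox{a.s.\ for every }a .
$$}

{\it Proof.} First let $V'$ take finitely many values $v_j$, with probabilities $p_j>0$. For affine functions $\ell_j(y)=b_j+\ip{t_j}{y}$, put
$$
\Phi(b,t)=\E\log\sum_jp_je^{\ell_j(G)}-\sum_jp_j\ell_j(v_j).
$$
By (\ref{sg}), $\E V=0$. So $\Phi$ does not change when one affine function is added to all $\ell_j$, and we may restrict it to the subspace $\sum_jp_j\ell_j\equiv0$. On this subspace, $\psi=\max_j\ell_j$ is nonnegative, and (\ref{cx}) gives
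$$
\sum_jp_j\ell_j(v_j)=\tfrac12\sum_jp_j\ell_j(2v_j)\le\tfrac12\E\psi(2V')\le\tfrac12\E\psi(G).
$$
Hence $\Phi\ge\frac12\E\psi(G)+\log\min_jp_j$. As a function of $(b,t)$ on the subspace, $\E\psi(G)$ is continuous, positively homogeneous, and positive away from zero. Therefore $\Phi$ attains its minimum.

At a minimizer, define a random index $J$ by
$$
\PP(J=j\mid G)=p_je^{\ell_j(G)}\Big/\sum_lp_le^{\ell_l(G)} .
$$
The derivatives of $\Phi$ in $b_j$ and $t_j$ vanish, which means that $\PP(J=j)=p_j$ and $\E(G\mid J=j)=v_j$. We may thus take $V'=v_J$. Given $J=j$, the density of $G$ has the form $\exp(-|y|^2/2-U(y))$ with $U$ convex, and so does each of its exponential tilts. By the inequality of Brascamp and Lieb (1976), every such density has covariance matrix at most the identity. So the Hessian of the conditional log-Laplace transform of $G-V'$ is at most the identity. This transform and its gradient vanish at zero, and the claim follows.

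For general $V$, take its conditional expectations with respect to finite partitions of its range with mesh tending to zero. They satisfy (\ref{sg}) by Jensen's inequality. Pass to a weak limit of the resulting couplings along a subsequence. For bounded continuous $\chi\ge0$, the inequality
$$
\E\chi(V)e^{\ip a{G-V'}}\le e^{|a|^2/2}\,\E\chi(V)
$$
survives the limit by Fatou's lemma. This proves the lemma.\hfill$\Box$

\medskip
{\it Proof of Theorem 2.} (a) Let $\F'=\{h\in\F:\|h\|\ge2r\}$. If $\F'$ is empty, there is nothing to prove. Otherwise let $\cal Q$ be the set of probability measures $Q$ on $\R^{kn}\times\F'$ whose first marginal satisfies $Q_1\le\mu/\alpha$. This set is convex, tight and weakly closed, so it is compact. The functionals
$$
L_a(Q)=e^{-2|a|^2}\int\cosh\ip a{h(x)}\,Q(dx,dh)
$$
are affine and continuous on $\cal Q$.

We claim that every $Q\in\cal Q$ has $L_a(Q)>1/\alpha$ for some $a$. Suppose that this fails for $Q$. Draw $(X,h)$ from the law $\alpha Q+(\mu-\alpha Q_1)\otimes\delta_0$, and multiply $h$ by an independent random sign. Then $X$ has law $\mu$, $\PP(\|h\|\ge2r)=\alpha$, and $V=h(X)$ satisfies
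$$
\E e^{\ip aV}=\E\cosh\ip aV\le1+e^{2|a|^2}.
$$
For $|a|\ge1/2$, the right-hand side is at most $e^{5|a|^2}$. For $|a|<1/2$, use the inequality $\cosh\lambda z-1\le\lambda^2(\cosh z-1)$ with $\lambda=2|a|$. It gives $\E\cosh\ip aV\le1+4e^{1/2}|a|^2\le e^{7|a|^2}$. So $V/2$ satisfies (\ref{sg}). By Lemma 2, the function $h/2$ shows that $\Omega_\alpha(\mu)\ge r$, a contradiction.

By compactness, finitely many of the open sets $\{L_a>1/\alpha\}$ cover $\cal Q$, say those with $a=a_1,\ldots,a_J$. The image of $\cal Q$ under $(L_{a_1},\ldots,L_{a_J})$ is a compact convex set disjoint from $(-\infty,1/\alpha]^J$. Strict separation gives weights $p_j\ge0$ with sum 1 such that $\sum_jp_jL_{a_j}>1/\alpha$ on $\cal Q$. For $\pi=\sum_jp_j(\delta_{a_j}+\delta_{-a_j})/2$, this reads
\begin{equation}\label{sep}
\int S_\pi(h(x))\,Q(dx,dh)>1/\alpha\quad\mbox{for all }Q\in{\cal Q}.
\end{equation}

Consider the closed set
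$$
B=\{x:\ S_\pi(h(x))\le1/\alpha\mbox{ for some }h\in\F'\}.
$$
Since $\F'$ is compact, such a function $h=h_x$ can be chosen as a Borel function of $x\in B$. If $\mu(B)\ge\alpha$, then the law of $(x,h_x)$ under $\mu(\cdot\mid B)$ belongs to $\cal Q$ and violates (\ref{sep}). Thus $\mu(B)<\alpha$. In every model, with probability at least $1-2\alpha$, both $X\notin B$ and $T_\pi(\xi)\le1/\alpha$. On this event, (\ref{basic}) shows that $(f^*_\pi-f)/2\notin\F'$. This proves (a).

For the mixture $\pi$ in Remark \ref{remmix} and $h=(f_\pi^*-f)/2$, the event $T_\pi(\xi)\le1/\alpha$ implies $S_{\pi_j}(h(X))\le2^j/\alpha\le\alpha^{-j-1}$. By (\ref{scale}), the same argument applies to $h/(j+1)$.

(b) Take a random $h$ with $\PP(\|h\|\ge r)\ge\alpha$ such that $V=h(X)$ satisfies (\ref{sg}). Given $(X,h)$, draw $G$ from its conditional law given $V$ in Lemma 3. Consider the two models
$$
f=0,\quad\xi=G/3\qquad\mbox{and}\qquad f=h/(6C_0),\quad\xi=(G-V')/3 .
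$$
Both belong to $\M_0(\mu)$, and both have $Y=G/3$. On the event $\|h\|\ge r$, any estimator has error at least $r/(12C_0)$ in one of them. This proves (b) with $c_0=1/(12C_0)$.

For $\M(\mu)$, use instead $f=\pm h/2$ and $\xi=\mp V/2$, so that $Y=0$. Condition (N) follows from (\ref{sg}), the bound $|h|\le1$ and the inequality $\phi(x)\le e^{x+x^2}$.\hfill$\Box$

\medskip
{\it Proof of Corollary 1.} Let $h\in\F_\beta$, $S_{\pi_n^\circ}(h(X))\le e$ and $r=\|h\|>0$. Keeping one atom of $\pi'_n$ in the integral and using $2en(n+1)\le n^4$, we obtain
\begin{equation}\label{scan}
\Big|\sum_{i\in I}h(X_i)\Big|\le6\sqrt{|I|\log n}\quad\mbox{for every interval }I .
\end{equation}
If $\beta\le1$, the oscillation of $h$ on a cube of side $\eps$ is at most $C\eps^\beta$. Let $\beta>1$. Every $t\in\Theta$ lies in a cube of side $r^{1/\beta}$ inside $\Theta$, and on this cube the Taylor polynomial of $h$ at $t$ is bounded by $Cr$. By equivalence of norms on polynomials, $|\nabla h(t)|\le Cr^{1-1/\beta}$. So the oscillation on a cube of side $\eps$ inside $\Theta$ is at most $C\eps r^{1-1/\beta}$.

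In both cases, either $r\le C\eps^\beta$ or the oscillation is at most $r/2$. In the latter case, apply (\ref{scan}) to $m_n(\eps)$ consecutive points in a cube where $|h|$ attains its maximum. This gives $r\le12\sqrt{\log n/m_n(\eps)}$.\hfill$\Box$

\medskip
{\it Proof of Theorem 3.} Put
$$
\bar\rho_n=\max\{\|h\|:\ h\in\F,\ S_{\pi_n^\circ}(h(X))\le n\}.
$$
By (\ref{basic}), $\PP(\|f_n^*-f\|>2\bar\rho_n)\le1/n$ in every model. Since $\bar\rho_n$ depends only on the design, the upper bound will follow once we show that $\limsup\bar\rho_n\le\Omega$ a.s.

By the ergodic theorem, almost surely and for every $m$, the empirical law of the blocks $(X_{i+1},\ldots,X_{i+m})$, $0\le i\le n-m$, converges weakly to $\mu_m$. Fix such a realization. Let $h_n$ attain the maximum $\bar\rho_n$. Pass to a subsequence along which $\|h_n\|\to\limsup\bar\rho_n$ and $h_n\to h$ in $\F$. It remains to prove that $\kappa_\infty(h)\le8$.

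Suppose not. By Lemma 2 and continuity, there are $m$ and $b\in{\mathbb Q}^m$ such that the function
$$
E_h(x)=\exp\big(\ip b{h(x)}-2|b|^2\big),\qquad x\in\R^{km},
$$
has $\int E_h\,d\mu_m>1$. As $E_h$ is bounded, for some small rational $q>0$ we have
$$
\theta:=\int\log(1-q+qE_h)\,d\mu_m>0 .
$$
The functions $\log(1-q+qE_{h_n})$ are uniformly bounded and converge locally uniformly, and the empirical laws are tight. Hence, along the subsequence,
$$
\frac1n\sum_{i=0}^{n-m}\log\big(1-q+qE_{h_n}(X_{i+1},\ldots,X_{i+m})\big)\to\theta .
$$
For large $n$, the terms with $i$ in some residue class $o$ modulo $m$ have sum at least $\theta n/(2m)$. Keep in the integral defining $S_{\pi_n^\circ}$ only the component $(m,o,b,q)$ with the plus sign. Since the blocks are filled independently,
$$
S_{\pi_n^\circ}(h_n(X))\ge c\prod_{i\equiv o\ ({\rm mod}\ m)}\big(1-q+qE_{h_n}(X_{i+1},\ldots,X_{i+m})\big)\ge c\,e^{\theta n/(2m)},
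$$
where $c>0$ depends only on $m,b,q$. This contradicts $S_{\pi_n^\circ}(h_n(X))\le n$.

By Lemma 2, the set $\{h\in\F:\kappa_\infty(h)\le8\}$ is closed, so the maximum defining $\Omega$ is attained. The lower bound follows by applying the construction in the proof of Theorem 2(b) to a maximizer. Thus each of (i) and (ii) is equivalent to $\Omega=0$. Since $\kappa_\infty(th)=t^2\kappa_\infty(h)$ for $0<t\le1$, this is equivalent to (iii).\hfill$\Box$

\medskip
{\it Proof of Corollary 2.} Let $\|h\|>0$. Choose $A$ with $\delta=|\E h(X_1){\bf1}_A(Z_1)|>0$, and put $W=({\bf1}_A(Z_i))_{i\le n}$. By the Cauchy--Schwarz inequality, $\E[\E(h(X_i)\mid W)^2]\ge\delta^2$ for each $i\le n$. The mutual information $I(W;h(X))$ is at most the entropy of $W$, which is $o(n)$. So $\kappa_\infty(h)=\infty$.\hfill$\Box$

\medskip
{\it Proof of Corollary 3.} The length $\tau_0$ of the first stay has the law $\PP(\tau_0=j)=\PP(\tau\ge j)/\E\tau$, $j\ge1$. Suppose that $\tau$ has no exponential moments. Then $\PP(\tau_0\ge m)=e^{-o(m)}$ along a subsequence. If $\kappa_\infty(h)\le8$, then (\ref{sg}) with $a=(t,\ldots,t)\in\R^m$ gives
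$$
\PP(\tau_0\ge m)\,\E e^{tmh(X_1)}\le e^{2t^2m}.
$$
Taking $m$-th roots and passing to the limit, we get $\max_\Theta(th)\le2t^2$ for all real $t$. Hence $\|h\|=0$, and so $\Omega=0$.

Now let $\tau$ have an exponential moment. Then so does $\tau_0$, and for small $\delta_0>0$ the numbers
$$
w_l=\E(\tau e^{\delta_0\tau};\,\tau>l)+\E(\tau_0e^{\delta_0\tau_0};\,\tau_0>l),\qquad l\ge0,
$$
have a finite sum. Take $h(t)=\delta\sin(t^{(1)}-1/2)$ with small $\delta\le\delta_0$, where $t^{(1)}$ is the first coordinate of $t$. Then $h\in\F_\beta$, and $h(X_1)$ is symmetric.

Suppose first that all $|a_i|\le1$, and put $a_i=0$ for $i>n$. Given the renewal times, the expectation of $e^{\ip a{h(X)}}$ is at most the product of $\cosh\delta A$ over the stays, where $A$ is the sum of the $a_i$ over a stay. For a stay of length $\tau$ that begins at time $j$,
$$
\cosh\delta A\le1+\delta^2\tau e^{\delta\tau}\sum_{0\le l<\tau}a_{j+l}^2 .
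$$
The mean of the right-hand side is at most $1+\delta^2\sum_lw_la_{j+l}^2$, and the same holds for the first stay. Backward induction on $j$, using the renewal property, yields
$$
\E e^{\ip a{h(X)}}\le\prod_{j=1}^n\Big(1+\delta^2\sum_lw_la_{j+l}^2\Big)\le e^{C\delta^2|a|^2}.
$$
For general $a$, a coordinate with $|a_i|>1$ adds at most $\delta a_i^2$ to the exponent. So (\ref{sg}) holds for all $n$ if $\delta$ is small, and $\Omega>0$.\hfill$\Box$

\medskip
{\it Proof of Corollary 4.} The operator $K_t=e^{th/2}Pe^{th/2}$ is nonnegative definite and has the same norm as $P^{1/2}e^{th}P^{1/2}$. Since $P^{1/2}1=1$,
$$
\E e^{\ip a{h(X)}}=\Big\langle1,\ \prod_{i=1}^n\big(P^{1/2}e^{a_ih}P^{1/2}\big)1\Big\rangle_{L^2(\nu)} .
$$
So the stated norm bound implies (\ref{sg}) for all $n$. Conversely, let (\ref{sg}) hold for all $n$, and let $g$ be bounded with unit norm in $L^2(\nu)$. By the spectral theorem and the Markov property,
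$$
\ip g{K_tg}^n\le\ip g{K_t^ng}\le(\sup|g|)^2e^{|t|}\,\E\exp\Big(t\sum_{i=1}^{n-1}h(X_i)\Big)\le(\sup|g|)^2e^{|t|+2t^2n}.
$$
Take $n$-th roots and let $n\to\infty$. As bounded functions are dense in $L^2(\nu)$, the norm bound follows. It remains to apply Lemma 2.\hfill$\Box$

\medskip
For Theorem 4 we need two more lemmas. A \emph{window} is a set of the form $\{(b-1)N+1,\ldots,bN\}$.

\medskip
{\bf Lemma 4}. {\it Under {\rm(G)}, the following estimates hold.

{\rm(i)} For $1\le l\le N$, $\ \E(x_{1+l}-x_1)^2\le C(l/N)^{2H}$ and $1-R(l)^2\ge c(l/N)^{2H}$.

{\rm(ii)} If $a$ is supported in one window, then $(\sum_ia_i)^2\le C\Var\ip ax$.

{\rm(iii)} If the vectors $a^{(b)}$ are supported in distinct windows, then
$$
\Var\sum_b\ip{a^{(b)}}x\le C\sum_b\Var\ip{a^{(b)}}x .
$$}

{\it Proof.} (i) The first bound follows by integrating $(1-\cos l\lambda)N^{-2H}|\lambda|^{-1-2H}$. Integration over $[1/l,2/l]$ gives $1-R(l)\ge c(l/N)^{2H}$, and integration over $[0,1/N]$ gives $1+R(l)\ge c$.

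(ii) We may take the first window. Let $\chi_L=L^{-1}{\bf1}_{\{0,\ldots,L-1\}}$. Its Fourier transform satisfies $|\hat\chi_L(\lambda)|\le\min\{1,\pi/(L|\lambda|)\}$, and $|\hat\chi_L(\lambda)|\ge2/\pi$ for $L|\lambda|\le\pi$. The sequence $v={\bf1}_{\{2-N,\ldots,N\}}*\chi_N$ equals 1 on the window, and $|\hat v(\lambda)|\le CN(1+N|\lambda|)^{-2}$. Since $H<1$, we have $\int|\hat v|^2/s\le C$. By Parseval's identity and the Cauchy--Schwarz inequality, $\ip av^2\le C\int|\hat a|^2s$, as required.

(iii) The bounds on $\hat\chi_L$ and the inequality $1+2H<4$ show that $s$ lies between two constant multiples of $N^{-2H}\sum_LL^{1+2H}|\hat\chi_L|^4$. Here $L$ runs over the numbers $1,2,4,\ldots$ not exceeding $N$. Therefore $\Var\ip ax$ lies between two constant multiples of
$$
N^{-2H}\sum_LL^{1+2H}\,|\chi_L*\chi_L*a|^2 .
$$
For each $L$, an integer belongs to the supports of at most three of the sequences $\chi_L*\chi_L*a^{(b)}$. This proves (iii).\hfill$\Box$

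\medskip
A typical stay in a cube of side $\eps$ lasts about $N\eps^{1/H}$ steps. As in the law of Erd\H os and R\'enyi (1970), the longest one is longer by a factor of order $\log n$. This factor cancels the logarithm in Corollary 1.

\medskip
{\bf Lemma 5}. {\it Under the conditions of Theorem {\rm4(a)}, let $\eps=1/\lceil1/\eps_N\rceil$. There is $\theta>0$ such that $\PP(m_n(\eps)\ge\theta N\eps^{1/H}\log n)\to1$.}

\medskip
{\it Proof.} Put $L_0=N\eps^{1/H}$ and $m=\lceil\theta L_0\log n\rceil$. For large $n$, we have $L_0\ge1$ and $m\le N/2$. The constants below do not depend on $\theta$. Fix a cube $Q\subset[0,1]^k$ of side $\eps$.

{\it Step 1: a stay at a given time.} We use the standard chaining argument for small balls. For $L=1,2,4,\ldots$, consider the increments $x_{1+(l+1)L}-x_{1+lL}$ with both indices in $\{1,\ldots,m\}$. There are at most $m/L$ of them. By Lemma 4(i), their standard deviations are at most $C\eps z^H$, where $z=L/L_0$. Require that each of them be at most $c\,\eps\min(z,1/z)^{H/2}$ in absolute value, and that $|x_1|\le\eps/4$. Every difference $x_i-x_1$ is a sum of at most one increment from each level. So, for small $c$, these requirements imply $\max_{i\le m}|x_i|\le\eps/2$.

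By the inequality of \v Sid\'ak (1967), $\PP(|Z_j|\le u_j\mbox{ for all }j)\ge\prod_j\PP(|Z_j|\le u_j)$ for every centered Gaussian vector $(Z_j)$. Hence, with $g$ standard normal,
$$
\PP\Big(\max_{i\le m}|x_i|\le\frac\eps2\Big)\ge c\,\eps\exp\Big\{\frac m{L_0}\sum_L\frac1z\log\PP\big(|g|\le c\min(z^{-H/2},z^{-3H/2})\big)\Big\}.
$$
The terms of the sum are $O(z^{-1}\exp(-cz^{-H}))$ for small $z$ and $O(z^{-1}\log z)$ for large $z$. So the sum is bounded, and the probability is at least $c\,\eps n^{-C\theta}$.

For a centered Gaussian vector with nonsingular covariance $\Sigma$, shifting a symmetric set by $v$ multiplies its probability by at least $\exp(-\ip v{\Sigma^{-1}v}/2)$. This follows by averaging the density at the points $v\pm y$. For $v=(t,\ldots,t)\in\R^m$ with $|t|\le1$, the factor is bounded below by Lemma 4(ii). Since the $k$ coordinates are independent,
$$
\PP(X_1,\ldots,X_m\in Q)\ge c\,\eps^kn^{-C\theta}.
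$$

{\it Step 2: a stay within a window.} Let $Z$ be the number of $j\in\{1,\ldots,N-m+1\}$ such that $X_j,\ldots,X_{j+m-1}\in Q$. By Step 1, $\E Z\ge cN\eps^kn^{-C\theta}$. By Lemma 4(i),
$$
\E Z^2\le\sum_{i,j\le N}\PP(X_i,X_j\in Q)\le CN\eps^k\sum_{l=0}^N\min\{1,(L_0/l)^{kH}\}\le CN^2\eps^{k+\min(k,1/H)}\log n .
$$
Therefore
$$
q:=\PP(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{c\,\eps^{\max(k-1/H,\,0)}\,n^{-C\theta}}{\log n}.
$$
By (\ref{gamma}), for small $\theta$ there is $\eta>0$ such that $q\lfloor n/N\rfloor\ge n^\eta$ for all large $n$.

{\it Step 3: many windows.} We use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if $U_1,\ldots,U_J$ are jointly Gaussian centered vectors whose joint covariance matrix is at most $p$ times its block-diagonal part, then
$$
\E\prod_bF_b(U_b)\le\prod_b\big(\E F_b(U_b)^p\big)^{1/p}
$$
for all measurable $F_b\ge0$. By Lemma 4(iii), this applies to the parts of the design in the $\lfloor n/N\rfloor$ complete windows, with a constant $p$. Let $F_b$ be the indicator that window $b$ has no $m$ consecutive points in $Q$. The probability that this happens in all windows is at most
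$$
(1-q)^{\lfloor n/N\rfloor/p}\le\exp(-n^\eta/p).
$$
A union bound over the $\eps^{-k}$ cubes completes the proof.\hfill$\Box$

\medskip
{\it Proof of Theorem 4.} (a) For $\eps$ as in Lemma 5, $N\eps^{1/H}\ge c\,\eps_N^{-2\beta}$. By Lemma 5 and Corollary 1, $\rho_{\pi_n^\circ}(X)\le C\eps_N^\beta$ with probability tending to 1. Now apply Theorem 1.

(b) Put $u=1/\eps_N\ge1$, $A=\delta u^{-\beta}$ and $h(t)=A\sin(ut^{(1)})$. For small $\delta>0$, we have $h\in\F_\beta$ and $\|h\|\ge A\sin1$. We will write $2h(X)$ as a difference of two standard Gaussian vectors. The use of a stochastic integral for this purpose follows Song (2026, Lemma 2.4), where Lipschitz images of Gaussian vectors are treated. The Lipschitz constant is too large in our case, so we reveal the design gradually, starting from the top of its spectrum.

Let $\Lambda=c_2N$. For $0\le y\le\Lambda$, let $\Sigma_y$ be the $n\times n$ covariance matrix corresponding to the spectral density ${\bf1}\{s(\lambda)>y\}$. Then $0\le\Sigma_y\le{\rm Id}$, and $\int_0^\Lambda\Sigma_y\,dy$ is the covariance matrix of $(x_1,\ldots,x_n)$. With a Brownian motion $B$ in $\R^n$, put
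$$
U(t)=\int_0^t\Sigma_{\Lambda-v}^{1/2}\,dB(v),\qquad0\le t\le\Lambda .
$$
Take $U(\Lambda)$ as the vector of first coordinates of the design, and generate the other coordinates independently. Given $B$ up to time $t$, the variable $U_i(\Lambda)$ is normal with mean $U_i(t)$ and variance $D(\Lambda-t)$, where
$$
D(y)=\frac1{2\pi}\int_{-\pi}^\pi\min\{s(\lambda),y\}\,d\lambda .
$$
Hence $M_i(t)=Ae^{-u^2D(\Lambda-t)/2}\sin(uU_i(t))$ defines a martingale with $M(0)=0$ and $M(\Lambda)=h(X)$. By It\^o's formula, $dM=\Gamma\,dB$, where
$$
\Gamma(t)=g(t)\,{\rm diag}\big(\cos uU_i(t)\big)\,\Sigma^{1/2}_{\Lambda-t},\qquad g(t)=Au\,e^{-u^2D(\Lambda-t)/2}.
$$
In particular, $\Gamma\Gamma^\top\le g^2\,{\rm Id}$, and the function $g$ is nonrandom.

Let $0<y\le\Lambda$. By (G), $s(\lambda)\ge cy$ whenever $|\lambda|\le\min\{\pi,\,N^{-1}(\Lambda/y)^{1/(1+2H)}\}$. So $D(y)\ge c\min\{y,\,(y/N)^{2H/(1+2H)}\}$, and
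$$
\sigma^2:=\int_0^\Lambda g^2\,dt\le CA^2u^2\big(u^{-2}+Nu^{-2-1/H}\big)\le C\delta^2,
$$
because $N=u^{2\beta+1/H}$. Choose $\delta$ so that $\sigma\le1$. Take another Brownian motion $B'$ and a standard Gaussian vector $G$, independent of each other and of everything above. Define
$$
\xi^\pm=\mp\int_0^\Lambda\Gamma\,dB+\int_0^\Lambda\big(g^2\,{\rm Id}-\Gamma\Gamma^\top\big)^{1/2}dB'+\sqrt{1-\sigma^2}\,G .
$$
For either sign, the two integrals together form a continuous martingale with the nonrandom covariation $g^2\,{\rm Id}\,dt$. By L\'evy's theorem, its terminal value has law $N(0,\sigma^2{\rm Id})$. So $\xi^+$ and $\xi^-$ are both standard Gaussian vectors. Finally,
$$
h(X)+\xi^+=-h(X)+\xi^-,
$$
so the models $(X,h,\xi^+)$ and $(X,-h,\xi^-)$ give identical observations.\hfill$\Box$

\sect{References}

Avarucci, M. and Marinucci, D. (2007), `Polynomial cointegration between stationary processes with long memory', \emph{J. Time Ser. Anal.} 28, 923--942.

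Bobkov, S.G. and G\"otze, F. (1999), `Exponential integrability and transportation cost related to logarithmic Sobolev inequalities', \emph{J. Funct. Anal.} 163, 1--28.

Borisov, I.S., Linke, Yu.Yu., and Ruzankin, P.S. (2021), `Universal weighted kernel-type estimators for some class of regression models', \emph{Metrika} 84, 141--166.

Brascamp, H.J. and Lieb, E.H. (1976), `On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation', \emph{J. Funct. Anal.} 22, 366--389.

Catoni, O. (2012), `Challenging the empirical mean and empirical variance: a deviation study', \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015), `Improved H\"older and reverse H\"older inequalities for Gaussian random vectors', \emph{Adv. Math.} 280, 643--689.

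Davies, P.L. and Kovac, A. (2001), `Local extremes, runs, strings and multiresolution', \emph{Ann. Statist.} 29, 1--65.

Delattre, S. and Ga\"iffas, S. (2011), `Nonparametric regression with martingale increment errors', \emph{Stoch. Proc. Appl.} 121, 2899--2924.

Donoho, D.L. (1994), `Statistical estimation and optimal recovery', \emph{Ann. Statist.} 22, 238--270.

Erd\H os, P. and R\'enyi, A. (1970), `On a new law of large numbers', \emph{J. Analyse Math.} 23, 103--111.

Furstenberg, H. (1967), `Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation', \emph{Math. Systems Theory} 1, 1--49.

Hall, P. and Horowitz, J.L. (2005), `Nonparametric methods for inference in the presence of instrumental variables', \emph{Ann. Statist.} 33, 2904--2929.

Hua, D.M., Song, A., and Tudose, S. (2026), `On Talagrand's convexity conjecture', arXiv preprint.

Linke, Yu.Yu., Borisov, I.S., and Ruzankin, P.S. (2023), `Universal kernel-type estimation of random fields', arXiv:2307.00264.

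McGoff, K. and Nobel, A.B. (2020), `Empirical risk minimization and complexity of dynamical models', \emph{Ann. Statist.} 48, 2031--2054.

Newey, W.K. and Powell, J.L. (2003), `Instrumental variable estimation of nonparametric models', \emph{Econometrica} 71, 1565--1578.

Phillips, P.C.B. and Magdalinos, T. (2007), `Limit theory for moderate deviations from a unit root', \emph{J. Econometrics} 136, 115--130.

Robbins, H. (1970), `Statistical methods related to the law of the iterated logarithm', \emph{Ann. Math. Statist.} 41, 1397--1409.

Robinson, P.M. (1994), `Semiparametric analysis of long-memory time series', \emph{Ann. Statist.} 22, 515--539.

Russo, D. and Zou, J. (2020), `How much does your data exploration overfit? Controlling bias via information usage', \emph{IEEE Trans. Inform. Theory} 66, 302--323.

\v Sid\'ak, Z. (1967), `Rectangular confidence regions for the means of multivariate normal distributions', \emph{J. Amer. Statist. Assoc.} 62, 626--633.

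Song, A. (2026), `Sum of Gaussian vectors and large sets', arXiv:2602.22342.

van Handel, R. (2025), `On the subgaussian comparison theorem', arXiv preprint.

Wang, Q. and Phillips, P.C.B. (2009), `Structural nonparametric cointegrating regression', \emph{Econometrica} 77, 1901--1948.

\medskip
\noindent\emph{Note.} The separation argument with mixtures of hyperbolic cosines in the proof of Theorem 2(a) is adapted from Dadush, D., Garg, S., Lovett, S., and Nikolov, A. (2019), `Towards a constructive version of Banaszczyk's vector balancing theorem', \emph{Theory of Computing} 15, no.~15.

\end{document}
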